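# Optimal Policy Evaluation with Exact Safety in Unknown Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

A behavior policy designed to reduce the variance of policy evaluation should not be more dangerous than the target policy. Existing guarantees require exact value functions, or known dynamics and a known safety margin. We determine the smallest asymptotic variance that any safe adaptive method can reach in an unknown finite constrained MDP, for any target policy of positive cost, and we give a polynomial-time method that reaches it.

The method is unbiased and *exactly safe*. In every environment and every episode, its expected cost is at most $1+\epsilon$ times that of the target policy, with no failure probability, even for $\epsilon=0$. With high probability, each of its behavior policies is also safe individually. After $n$ episodes its variance is $V^\star/n+\tilde O(n^{-4/3})$, where $V^\star$ is the value of an explicit convex program. The constant is optimal in each environment, and the exponent cannot be improved in general.

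There is exactly one exception. If $\epsilon=0$ and the policy gradient of the cost vanishes at the target policy, then no unbiased, exactly safe method can gain by changing the behavior policy. Our method then attains the best on-policy variance.

## 1 Introduction

Reinforcement learning (RL) is increasingly applied to physical systems such as industrial cooling plants (Chervonyi et al., 2022). Before a target policy is entrusted with such a system, its performance must be measured. Online episodes are expensive, so it pays to collect them with a behavior policy designed for low variance (Hanna et al., 2017; Liu and Zhang, 2024).

Such a policy may favor dangerous actions. Chen, Liu and Zhang (2025) therefore require its expected cost to be at most $1+\epsilon$ times that of the target policy, and they use $\epsilon=0$ in their experiments. Given exact value functions, their method is unbiased, safe, and no worse than on-policy Monte Carlo.

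Two questions remain. First, how small can the variance be, over all estimators and all safe ways of collecting data? Second, can that variance be reached safely when the environment is unknown? The second question is hardest at $\epsilon=0$. The only policy initially known to be safe then lies on the boundary of the constraint, and an arbitrarily small estimation error can cause a violation.

We answer both questions for finite environments. Our contributions are as follows.

1. We introduce a *signed test*, which deploys a learned behavior policy without ever raising the expected cost (Theorem 1).
2. We prove a variance lower bound for all safe adaptive methods. It includes an obstruction at $\epsilon=0$ that is absent when the environment is known (Theorem 2).
3. We give an unbiased, exactly safe, polynomial-time method that attains this bound. It needs no model, no offline data and no known margin (Theorem 3 and Corollary 1).
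4. We show that its $n^{-4/3}$ remainder is unavoidable, up to logarithms, already on one fixed three-armed bandit (Theorem 4).

## 2 Related Work

**Safe RL.** Algorithms that are safe in every episode are known for tabular constrained MDPs (Liu et al., 2021; Bura et al., 2022), linear ones (Kitamura et al., 2025), and adversarial losses (Zuo and Stradi, 2026). They start from a policy with a known positive margin, and they may fail with probability $\delta$. High-confidence policy improvement (Thomas et al., 2015) also allows such failures. We borrow the idea of mixing exploration with a strictly safe policy. *In contrast to these works, we start with no margin, and we also bound the expected cost with no failure probability.*

Our signed test builds on tests whose size is constant on the boundary of the null hypothesis (Lehmann and Romano, 2005). We also use the fact that a small stochastic gradient step improves a policy in expectation (Williams, 1992; Papini et al., 2022).

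**Variance Reduction.** For a fixed behavior policy, the efficiency bound (3) below is known (Jiang and Li, 2016; Kallus and Uehara, 2020). A biased plug-in estimator attains it asymptotically (Yin and Wang, 2020). Behavior policy design without safety is studied by Mukherjee et al. (2022), Li et al. (2023) and Liu et al. (2025). For one-step problems, Armstrong (2022) gives efficiency bounds over adaptive designs, and Carpentier et al. (2015) give finite-sample rates.

Safe designs for bandits appear in Zhu and Kveton (2022) and Wan et al. (2022). The closest sequential results are Chen et al. (2025) and SaVeR (Mukherjee et al., 2024). The former optimizes per-decision importance sampling under a state-wise strengthening of the constraint. The latter has regret $\tilde O(n^{-3/2})$ against a particular oracle sampler. Its analysis centers on tree MDPs and assumes known transitions, a known baseline cost and a positive tolerance. *In contrast, we make none of these assumptions, and we compete with every safe design and estimator.* Theorem 4 shows that an $n^{-3/2}$ remainder is impossible in our setting.

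We also adapt defensive mixtures (Hesterberg, 1995), layer-by-layer exploration (Qiao et al., 2022), and the fictitious estimator of Xie et al. (2019).

## 3 Background

We consider a constrained MDP (Altman, 1999) with finite state space $\mathcal S$, finite action space $\mathcal A$, horizon $T$ and a fixed initial state. A random initial state is covered by prepending a step with one available action.

Let $\mathcal Z$ be the set of triples $z=(t,s,a)$ with $0\le t<T$. An *environment* $M$ assigns to each triple an arbitrary law $P_z$ for the reward, cost and next state $(R,C,S')\in[0,1]^2\times\mathcal S$. We write $p(s'|z)$ for the transition probabilities and $c(z)$ for the mean cost.

A policy chooses actions from the states and actions seen so far in the episode. A mixture of policies draws one component at the start of the episode. The occupancy $d_\mu(z)$ is the probability that $\mu$ visits $z$. Occupancies form a polytope described by linear flow equations, and each point of it belongs to a Markov policy (Altman, 1999).

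The expected total reward and cost are $J(\mu)$ and $J^c(\mu)$. The target policy $\pi$ is Markov. Its reward value functions are $v_t(s)$ and $q(z)$, and its cost value functions are $v^c_t(s)$ and $q^c(z)$. For a tolerance $\epsilon\ge0$, the *slack* of $\mu$ is

$$x(\mu)\doteq(1+\epsilon)J^c(\pi)-J^c(\mu).$$

We call $\mu$ *safe* if $x(\mu)\ge0$. We will use the performance difference identity (Kakade and Langford, 2002):

$$J^c(\pi)-J^c(\mu)=\sum_z d_\mu(z)\big(v^c_t(s)-q^c(z)\big).\tag{1}$$

A *method* knows $\mathcal S,\mathcal A,T,\pi,\epsilon$ and a budget $n$, but not $M$. It chooses the behavior policy $\mu_k$ of episode $k$ from earlier episodes and its own randomness. After $n$ episodes it outputs an estimate $\hat J$. We call the method

- **unbiased** if $\mathbb E[\hat J]=J(\pi)$ in every environment;
- **exactly safe** if $\mathbb E[x(\mu_k)]\ge0$ for every $k$ in every environment;
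- **$\delta$-safe** if $\Pr(x(\mu_k)\ge0\text{ for all }k)\ge1-\delta$ in every environment.

Exact safety is the expected-cost constraint of Chen et al. (2025), with the expectation also covering the data used for learning. The $\delta$-safe requirement is the usual one in safe exploration. Neither implies the other, and our method satisfies both.

## 4 Exact Safety for Contextual Bandits

We begin with one-step problems at $\epsilon=0$, where the context space may be arbitrary. Suppose that a candidate $\mu$ has been learned in some way. The natural rule is to test its safety, run $\mu$ if the test passes, and run $\pi$ otherwise. This rule is not exactly safe, because a slightly unsafe candidate sometimes passes. Our remedy is to move slightly *away* from the candidate when the test fails.

Let $Y_1,\dots,Y_m\in[-B,B]$ be i.i.d. with mean $y$, and fix a threshold $\lambda>0$. Draw independent bits with conditional means $\frac12+\frac{Y_i}{2B}$. The test passes if their average is at least $\frac12+\frac{\lambda}{2B}$. The probability of passing depends on the law of $Y_i$ only through $y$, and we denote it by $\phi(y)$. In particular, $\phi(0)$ is a known binomial tail. The **signed test** returns

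$$w\doteq\begin{cases}1&\text{if the test passes},\\[2pt]-\dfrac{\phi(0)}{1-\phi(0)}&\text{otherwise.}\end{cases}$$

**Lemma 1.** *Let $\gamma=\exp(-m\lambda^2/(2B^2))$. Then:*

1. *$\mathbb E[w]\ge0$ if $y\ge0$, and $\mathbb E[w]\le0$ if $y\le0$. In both cases $|\mathbb E[w]|\le m|y|/B$.*
2. *$w\ge-2\gamma$ always.*
3. *If $y\ge2\lambda$, then $\Pr(w\ne1)\le\gamma$.*

*Proof.* We have $\mathbb E[w]=(\phi(y)-\phi(0))/(1-\phi(0))$, and $\phi(0)\le\frac12$ by symmetry. Coupling the bits monotonically shows that $\phi$ is nondecreasing and that $|\phi(y)-\phi(0)|\le m|y|/(2B)$. Hoeffding's inequality gives $\phi(0)\le\gamma$, and $1-\phi(y)\le\gamma$ for $y\ge2\lambda$. ∎

**Theorem 1.** *Let $\epsilon=0$, and let $\mu$ satisfy $\mu(a|s)\le W\pi(a|s)$ for all $s,a$. From $m\ge2W^2\lambda^{-2}\log(2W)$ new rounds of $\pi$, form*

$$Y_i=\Big(1-\frac{\mu(A_i|S_i)}{\pi(A_i|S_i)}\Big)C_i,$$

*and run the signed test with $B=W$. Then $\mu^w\doteq(1-w)\pi+w\mu$ is a policy, and $\mathbb E[J^c(\mu^w)]\le J^c(\pi)$ in every environment. If $x(\mu)\ge2\lambda$, then $\mu^w=\mu$ with probability at least $1-\gamma$.*

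*Proof.* Since $w\ge-2\gamma\ge-1/W$, the probabilities $\mu^w(a|s)$ are nonnegative. The mean of $Y_i$ is $x(\mu)$. Hence $\mathbb E[x(\mu^w)]=x(\mu)\mathbb E[w]\ge0$ by Lemma 1(1). The last claim is Lemma 1(3). ∎

Signed mixtures also exist over longer horizons. For a history $h$, let $\mu(h)$ be the product of the action probabilities of $\mu$ along $h$. Suppose that $\mu(h)\le W\pi(h)$ for all $h$ and that $-1/W\le w\le1$. Then the weights

$$\mu^w(h)\doteq(1-w)\pi(h)+w\mu(h)\tag{2}$$

are nonnegative and consistent under summing out the last action. Their successive ratios define a policy whose occupancy is $(1-w)d_\pi+wd_\mu$ in every environment.

Theorem 1 therefore extends to episodes, with trajectory ratios and $B=WT$. However, $W$ can be exponential in $T$. The method of Section 6 pays only for $\log W$.

## 5 Minimum Safe Variance for Sequential Reinforcement Learning

Let $\sigma(z)^2$ be the variance of $R+v_{t+1}(S')$ under $P_z$. With the convention $0/0=0$, define

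$$V(\mu)\doteq\sum_z\frac{d_\pi(z)^2\sigma(z)^2}{d_\mu(z)}.\tag{3}$$

This is a convex function of the occupancy, so we also write $V(d)$. By the law of total variance, $V(\pi)$ is at most the variance of one on-policy return. In particular, $V(\pi)\le T^2$.

The Cramér–Rao argument extends to adaptive methods through their average occupancy $\bar d\doteq\frac1n\sum_k\mathbb E[d_{\mu_k}]$.

**Lemma 2.** *Every unbiased method satisfies $n\mathbb V(\hat J)\ge V(\bar d)$.*

The proof is in Appendix A.1. It remains to find which $\bar d$ a safe method can produce. Let

$$g(z)\doteq d_\pi(z)\big(v^c_t(s)-q^c(z)\big).$$

This is the negative gradient of $J^c$ at $\pi$ in softmax coordinates. Define the *margin*

$$\zeta\doteq\begin{cases}\epsilon J^c(\pi)&\epsilon>0,\\ \max_z|g(z)|&\epsilon=0.\end{cases}$$

The margin is not known to the method.

**Lemma 3.** *Let $\epsilon=0$.*

1. *An exactly safe method almost surely never takes an action with $\pi_t(a|s)=0$.*
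2. *If $\zeta=0$, an exactly safe method has $\mathbb E[d_{\mu_k}]=d_\pi$ for every $k$.*
3. *If $\zeta=0$, a $\delta$-safe method has $d_{\mu_k}=d_\pi$ for all $k$ with probability at least $1-2\delta$.*

The proof is in Appendix A.2. When $\epsilon=\zeta=0$, identity (1) shows that every policy using only the actions of $\pi$ is safe. Yet a method cannot exploit this freedom, because it cannot rule out nearby environments.

Let $\Lambda$ contain all policies if $\epsilon>0$. If $\epsilon=0$, let it contain the policies that only take actions with $\pi_t(a|s)>0$. Define

$$V^\star\doteq\min_{\mu\in\Lambda}\ V(\mu)\qquad\text{s.t.}\quad J^c(\mu)\le(1+\epsilon)J^c(\pi).\tag{4}$$

In occupancies, this is a convex program over a nonempty compact polytope. Let $\mu^\star$ be a minimizer.

**Theorem 2.**

1. *Every unbiased, exactly safe method satisfies $n\mathbb V(\hat J)\ge V^\star$ for every $n$ and every environment. If $\epsilon=\zeta=0$, it satisfies $n\mathbb V(\hat J)\ge V(\pi)$.*
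2. *Let $\mathcal B_\rho$ contain the environments whose laws $P_z$ are within total variation $\rho$ of those of $M$. Every sequence of exactly safe methods, biased or not, satisfies*

$$\lim_{\rho\downarrow0}\ \liminf_{n\to\infty}\ \sup_{M'\in\mathcal B_\rho}n\,\mathbb E_{M'}\big[(\hat J-J_{M'}(\pi))^2\big]\ge V^\star(M).$$

The proof is in Appendix A.3.

## 6 Learning the Optimal Behavior Policy Safely

We now attain these bounds. Fix $\delta\in(0,1)$, and let $\pi_{\min}$ be the smallest positive action probability of $\pi$. Set $W=\pi_{\min}^{-T}$ if $\epsilon=0$, and $W=1$ otherwise. Define

$$m=\lceil n^{2/3}\rceil,\qquad \alpha=\frac mn,\qquad n_1=n-(3T+7)m,$$

$$D=(1+\epsilon)|\mathcal Z|,\qquad L=\log\frac{40D^4n^2W}{\delta},\qquad \lambda=D^2\sqrt{2L/m}.$$

The notation $O^*(\cdot)$ hides a fixed polynomial in $D$ and $L$. A *batch* consists of $m$ new episodes. If $n_1<n/2$, the method simply runs on-policy Monte Carlo. Otherwise it uses the following six components.

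**Screening.** We search a small family $\mathcal N$ for a strictly safe policy. Each $\nu\in\mathcal N$ has a statistic $Y_\nu\in[-D,D]$ with mean $x(\nu)$, computed from one episode of $\pi$. Let $G^c$ be the total cost of that episode.

If $\epsilon>0$, take $\mathcal N=\{\pi\}$ and $Y_\pi=\epsilon G^c$. If $\epsilon=0$, take the policies $\pi^{z,\pm}$ for $z=(t,s,a)\in\mathcal Z$. They agree with $\pi$ except at $(t,s)$, where

$$\pi^{z,\pm}_t(b|s)=\pi_t(b|s)\big[1\pm(\mathbf 1\{b=a\}-\pi_t(a|s))\big].$$

Their slacks are $\pm g(z)$, and their statistics are $\mp G^c\,\mathbf 1\{S_t=s\}(\mathbf 1\{A_t=a\}-\pi_t(a|s))$.

In both cases $\zeta=\max_{\nu\in\mathcal N}x(\nu)$. A screening averages every $Y_\nu$ over one batch of $\pi$. It returns the largest average $\hat\zeta$ and a maximizer $\nu$, and it *passes* if $\hat\zeta\ge4\lambda$.

**Gradient step.** For $\epsilon=0$, let $\hat g(z)\in[-T,T]$ be the average of $Y_{\pi^{z,+}}$ over another batch. The policy $\mu^g$ draws $z$ uniformly. It then follows $\pi^{z,+}$ with probability $(1+\hat g(z)/T)/2$, and $\pi^{z,-}$ otherwise. Thus

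$$x(\mu^g)=\frac{\langle\hat g,g\rangle}{T|\mathcal Z|},\qquad \mathbb E[x(\mu^g)]\ge\frac{\zeta^2}{D^2}.\tag{5}$$

**On-policy statistics.** One batch of $\pi$ gives Monte Carlo estimates $\hat v$ and $\hat q$, set to zero where there are no visits. A second batch gives the visit frequencies $\hat d(z)$ and the average total cost $\hat J^c$. It also gives the average $\hat f(z)$ of

$$\mathbf 1\{z\text{ is visited}\}\big(R+\hat v_{t+1}(S')-\hat q(z)\big)^2,$$

where $(R,S')$ is the outcome at time $t$. We estimate $\chi\doteq\sqrt{d_\pi}\,\sigma$ and select the frequently visited triples by

$$\hat\chi\doteq\sqrt{\hat f}+20D^2\sqrt{L/m},\qquad \mathcal H\doteq\{z:\hat d(z)\ge128L/m\}.$$

**Exploration.** Stage $t<T$ learns the triples with time index $t$. Let $N_z$, $\hat p$ and $\hat c$ be their counts and empirical means in that stage, with zero defaults. Define

$$b_z=\min\{1,\sqrt{L/N_z}\},\qquad \underline p(s'|z)=\big(\sqrt{\hat p(s'|z)}-b_z\big)_+^2,\qquad \bar c(z)=\min\{1,\hat c(z)+b_z\}.$$

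Let $\underline d_\mu$ be the occupancy under the substochastic kernel $\underline p$. At time $t$ it depends only on earlier stages. For each triple $z$ at time $t$, dynamic programming gives a policy $\mu_z\in\Lambda$ that maximizes $\underline d_\mu(z)$. The candidate for stage $t$ is

$$\mu^{(t)}=(1-\beta)\nu+\beta\cdot(\text{uniform mixture of these }\mu_z),\qquad\beta=\frac{\hat\zeta}{4D}.\tag{6}$$

**Design.** After exploration, solve the following program to additive accuracy $\alpha$ in the objective:

$$\begin{aligned}\min_{\mu\in\Lambda}\quad&\overline V(\mu)\doteq\sum_{z\in\mathcal H}\frac{\hat d(z)\hat\chi(z)^2}{\alpha\hat d(z)/2+(1-\alpha)\underline d_\mu(z)}\\ \text{s.t.}\quad&\underline x(\mu)\doteq(1+\epsilon)\big(\hat J^c-T\sqrt{L/m}\big)-T+\sum_z\underline d_\mu(z)(1-\bar c(z))\ge0.\end{aligned}\tag{7}$$

It is convex in $\underline d_\mu$, with linear constraints. If it has a solution $\hat\mu$ with $\overline V(\hat\mu)\le\sum_{z\in\mathcal H}\hat\chi(z)^2$, the final candidate is $\mu^{(T)}=\alpha\pi+(1-\alpha)\hat\mu$. Otherwise $\mu^{(T)}=\pi$.

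**Estimator.** The plug-in estimator is biased because some triples may have no data. We remove this bias without importance weights. Take $n_1$ *main episodes* of one behavior policy, together with batches $\mathcal O_0,\dots,\mathcal O_T$ of $\pi$.

Let $\mathcal K$ contain the triples $(t,s,a)$ that are visited in $\mathcal O_t$. For $z\in\mathcal K$, let $\hat P_z$ be the empirical law of the outcomes at $z$ in $\mathcal O_t$ and in the main episodes. We output $\hat J=\hat J_1+\hat J_2$, where:

- $\hat J_1$ is the value of $\pi$ under $\hat P$, when an episode stops without further reward on selecting a triple outside $\mathcal K$.
- $\hat J_2$ is the average, over $\mathcal O_T$, of the reward collected from the first triple outside $\mathcal K$ onward. Episodes that stay in $\mathcal K$ contribute zero.

**Lemma 4.** *For any fixed behavior policy $\mu$ of the main episodes, $\hat J\in[0,2T]$ and $\mathbb E[\hat J]=J(\pi)$. Let $\mathcal H$ be any fixed set of triples on which $d_\pi\ge1/m$ and $n_1d_\mu\ge16L$. Then*

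$$\mathbb V(\hat J)\le\sum_{z\in\mathcal H}\frac{d_\pi(z)}{n_1d_\mu(z)}\Big(\chi(z)+\frac{5D^2}{\sqrt m}\Big)^2+\frac{2D^3}{m}\sum_{z\notin\mathcal H}d_\pi(z)+\frac{D^3}{m^2}+2D^3e^{-L}.$$

The proof is in Appendix A.4.

> **Algorithm 1: Exactly Safe Evaluation**
>
> 1. Run five batches of $\pi$: two screenings, the gradient batch, and the two batches for on-policy statistics. Take $\nu$ and $\hat\zeta$ from the second screening.
> 2. If $\epsilon>0$ or the first screening failed, set $\mu^g=\pi$.
> 3. For $t=0,\dots,T$:
>    - If both screenings passed, form $\mu^{(t)}$ from (6) for $t<T$, or from (7) for $t=T$. Otherwise set $\mu^{(t)}=\pi$.
>    - Run a batch of $\pi$. If $\epsilon=0$, let $w$ be the signed test of its statistics $Y_\nu$, with $B=D$ and threshold $\lambda$. If $\epsilon>0$, let $w=1$.
>    - Execute $\alpha\mu^g+(1-\alpha)\big[(1-w)\pi+w\mu^{(t)}\big]$. Do so for one batch if $t<T$, and for the $n_1$ main episodes if $t=T$.
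> 4. Run $\mathcal O_0,\dots,\mathcal O_T$ and return $\hat J$.

The algorithm uses exactly $n$ episodes. At $\epsilon=0$, the bracket is a policy by (2), because $w\ge-2e^{-L}\ge-1/W$.

The reason for exact safety at $\epsilon=0$ is as follows. An unsafe candidate has a violation of order $\zeta$, while the gradient step earns only order $\zeta^2$. So no small failure probability would suffice on its own as $\zeta\to0$. The signed test has mean of order $\zeta$, which makes the expected violation quadratic as well.

To state the guarantee, let $\kappa(\mu)\doteq1+\max_z d_\pi(z)\sigma(z)/d_\mu(z)$. It is finite whenever $V(\mu)$ is.

**Theorem 3.** *For all $\epsilon\ge0$, $n\ge1$ and $\delta\in(0,1)$, Algorithm 1 runs in polynomial time and has the following properties.*

1. *It is unbiased, exactly safe and $\delta$-safe.*
2. *In every environment, $n\mathbb V(\hat J)\le V(\pi)+O^*(n^{-1/3})$.*
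3. *If $\zeta>0$, then for every safe $\mu\in\Lambda$,*

$$n\mathbb V(\hat J)\le V(\mu)+O^*\big(\kappa(\mu)\,\zeta^{-3/2}n^{-1/3}\big).$$

The proof is in Appendix A.5. Taking $\mu=\mu^\star$ gives $\mathbb V(\hat J)=V^\star/n+\tilde O(n^{-4/3})$ in each environment with $\zeta>0$.

The dependence on $\kappa$ can be removed at a slower rate. The safe policy $\mu=(1-n^{-1/6})\mu^\star+n^{-1/6}\pi$ has $V(\mu)\le V^\star+T^2n^{-1/6}$ and $\kappa(\mu)\le1+Tn^{1/6}$. Hence

$$V^\star\le n\mathbb V(\hat J)\le V^\star+O^*(\zeta^{-3/2}n^{-1/6}),$$

with no coverage or reachability assumption. Theorems 2 and 3 together give the exact limit.

**Corollary 1.** *Suppose that $\epsilon=0$ or $J^c(\pi)>0$. Among sequences of unbiased, exactly safe methods, the smallest possible value of $\liminf_n n\mathbb V(\hat J)$ is*

$$\begin{cases}V^\star&\text{if }\zeta>0,\\ V(\pi)&\text{if }\zeta=0.\end{cases}$$

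*Algorithm 1 with $\delta=1/n$ attains it in all these environments simultaneously.*

The exponent in Theorem 3(3) is also sharp. A method must learn its budget $J^c(\pi)$, and this can require actions that the optimal design never takes.

**Theorem 4.** *For $\epsilon=0$, there is a fixed three-armed bandit with $\zeta>0$ on which every unbiased, $(1/n)$-safe method with $n\ge1000$ satisfies $n\mathbb V(\hat J)\ge V^\star+n^{-1/3}/900$.*

The proof is in Appendix A.6.

## 7 An Analytical Example

Let $\epsilon=0$, and take two equally likely contexts with actions $a$ and $b$. The target has $\pi(a|1)=\theta\in(0,\frac12]$ and $\pi(a|2)=\frac12$. Every reward equals $\frac12$, except that $a$ in context 1 gives a fair Bernoulli reward. Costs are Bernoulli, with mean $\frac12+\Delta$ for $a$ and $\frac12$ for $b$, where $0\le\Delta\le\frac14$. Then $V(\mu)=\theta^2/(8\mu(a|1))$ and $\zeta=\Delta/8$.

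**The gain can be unbounded.** Let $\Delta>0$. The state-wise constraint of Chen et al. (2025) forces $\mu(a|1)\le\theta$. Under that constraint, Lemma 2 gives $n\mathbb V(\hat J)\ge\theta/8$ for every unbiased estimator. Program (4) saves cost in context 2 and spends it in context 1, giving $V^\star=\theta^2/(8\theta+4)$. The improvement exceeds a factor of $1/(2\theta)$.

**The exception is real.** At $\Delta=0$, every policy is safe and $V^\star=\theta^2/8$. Nevertheless, no unbiased, exactly safe method improves on $\theta/8$.

**The margin must enter the bound.** By Lemma 3(2) and Pinsker's inequality against $\Delta=0$, every exactly safe method has $|\bar d(z)-d_\pi(z)|\le\Delta\sqrt{2n}$. For fixed $\theta$, a constant-factor gain therefore needs $\Omega(\zeta^{-2})$ episodes.

## 8 Conclusion

We determined the minimum asymptotic variance of safe policy evaluation in unknown finite environments. One unbiased method attains it while meeting the expected-cost constraint in every episode. At zero tolerance, a nonzero cost gradient lets the method reach the optimum of (4), and a zero gradient rules out any gain from the behavior policy.

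The results have limits. Theorem 3 is tabular and concerns one cost. Its polynomial factors are large and unoptimized, and we report no experiments. Lemma 3 relies on the method being safe in environments with random costs. When $\epsilon>0$ and $J^c(\pi)=0$, we only locate the optimal limit between $V^\star$ and $V(\pi)$.

## A Proofs

### A.1 Proof of Lemma 2

Assume that the variance is finite. The function $e_z=R+v_{t+1}(S')-q(z)$ is bounded, and it has mean zero and variance $\sigma(z)^2$ under $P_z$. For $u\in\mathbb R^{\mathcal Z}$ and small $|\theta|$, define $M_\theta$ by

$$dP_z^\theta=(1+\theta u_ze_z)\,dP_z.\tag{8}$$

Let $d_\pi^\theta$ be the occupancy of $\pi$ in $M_\theta$. Telescoping along an episode gives $J_\theta(\pi)-J(\pi)=\theta\sum_zd_\pi^\theta(z)u_z\sigma(z)^2$. The derivative at zero is therefore $\sum_zd_\pi u\sigma^2$.

The likelihood ratio of the whole interaction is the product of the factors in (8) over all $nT$ steps. It is a polynomial in $\theta$ with bounded coefficients. Its derivative $U$ at zero is a sum of martingale differences, so $\mathbb E[U]=0$ and $\mathbb E[U^2]=n\sum_z\bar d\,u^2\sigma^2$.

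Differentiate the identity $\mathbb E_\theta[\hat J]=J_\theta(\pi)$ and apply Cauchy–Schwarz:

$$\Big(\sum_zd_\pi u\sigma^2\Big)^2=\mathbb E\big[(\hat J-J(\pi))U\big]^2\le n\mathbb V(\hat J)\sum_z\bar d\,u^2\sigma^2.$$

Choosing $u$ to be a coordinate vector shows that $\bar d>0$ wherever $d_\pi\sigma>0$. Now choose $u=d_\pi/\bar d$ on those triples and $u=0$ elsewhere. Both sums then equal $V(\bar d)$. ∎

### A.2 Proof of Lemma 3

Call a triple *supported* if $\pi_t(a|s)>0$.

**Part 1.** Given $M$, construct $M'$ as follows. At supported triples, replace $C$ by $1-C$ with probability $\frac12$. At other triples, set $C=1$. In $M'$, the slack of a policy is $-\frac12$ times its expected number of unsupported actions. Exact safety therefore excludes such actions almost surely in $M'$.

Up to and including the choice of the first unsupported action, the law of the interaction in $M$ is at most $2^{nT}$ times its law in $M'$. So these actions are also excluded in $M$.

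**Two reductions.** Let $\zeta=0$. First, make each unsupported action a copy of a supported action at the same $(t,s)$. By Part 1, this does not affect an exactly safe method. For any method, it does not affect the law of the first episode $\tau$ with $d_{\mu_\tau}\ne d_\pi$, because a policy with occupancy $d_\pi$ takes only supported actions.

Every policy now visits only states that $\pi$ visits, and $q^c=v^c$ at all actions of those states. By (1), every policy has zero slack.

Second, replace each cost by $\frac12$ with a small probability. This preserves the occupancies and the zero slacks. The law of the interaction converges in total variation as that probability tends to zero. We may therefore assume $0<c(z)<1$ for all $z$.

Now fix $u\in[-1,1]^{\mathcal Z}$ and a small $\theta>0$. Overwriting the cost at $z$ by $0$ or $1$ with probability $O(\theta)$ shifts its mean by $\theta u_z$. In the resulting environment, every policy has slack

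$$-\theta\langle d_\mu-d_\pi,u\rangle.\tag{9}$$

The law of the interaction again converges in total variation as $\theta\downarrow0$.

**Part 2.** Exact safety and (9) give $\langle\mathbb E[d_{\mu_k}]-d_\pi,u\rangle\le0$ in the limit. This holds for every $u$, so $\mathbb E[d_{\mu_k}]=d_\pi$.

**Part 3.** By (9), the event $\{\tau\le n,\ \langle d_{\mu_\tau}-d_\pi,u\rangle>0\}$ has probability at most $\delta$ for each small $\theta>0$, and hence in the limit. Average over $u$ uniform on $[-1,1]^{\mathcal Z}$. A nonzero vector has positive inner product with $u$ with probability $\frac12$. Thus $\Pr(\tau\le n)\le2\delta$. ∎

### A.3 Proof of Theorem 2

**Part 1.** The vector $\bar d$ lies in the occupancy polytope. It is feasible for (4) by exact safety and Lemma 3(1). If $\epsilon=\zeta=0$, it equals $d_\pi$ by Lemma 3(2). Apply Lemma 2.

**Part 2.** Assume $V^\star>0$. In (8), take $u=d_\pi/d_{\mu^\star}$ where $d_\pi\sigma>0$, and $u=0$ elsewhere. Then $\psi(\theta)\doteq J_\theta(\pi)$ is a polynomial with $\psi'(0)=V^\star$. First-order optimality in (4) gives

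$$\sum_zd(z)u_z^2\sigma(z)^2\le V^\star\quad\text{for every feasible }d.\tag{10}$$

Let $\bar d_{n,\theta}$ be the average occupancy in $M_\theta$. The Fisher information of the interaction is

$$I_n(\theta)=n\sum_z\bar d_{n,\theta}(z)\,\mathbb E_{P_z}\Big[\frac{u_z^2e_z^2}{1+\theta u_ze_z}\Big].$$

The vector $\bar d_{n,\theta}$ is feasible for (4) in $M_\theta$. The constraints are linear, with coefficients continuous in $\theta$. So every limit point of these vectors as $\theta\to0$ is feasible in $M$. Compactness and (10) give $\sup_nI_n(\theta)/n\le V^\star+o(1)$ as $\theta\to0$.

Take a smooth prior on a small interval around zero, with density vanishing at the endpoints and finite Fisher information $I_0$. The van Trees inequality (Gill and Levit, 1995) bounds the Bayes risk for $\psi(\theta)$ from below by

$$\frac{\mathbb E[\psi'(\theta)]^2}{\mathbb E[I_n(\theta)]+I_0},$$

where the expectations are over the prior. Its regularity conditions hold because the likelihood ratios are polynomials in $\theta$, bounded above and away from zero. Multiply by $n$, let $n\to\infty$, and then shrink the interval. ∎

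### A.4 Proof of Lemma 4

We first record a concentration bound. Let $\hat y$ be the average of $N$ i.i.d. variables in $[0,1]$ with mean $y$. Then

$$\Pr\Big(|\sqrt{\hat y}-\sqrt y|>\sqrt{L/N}\Big)\le2e^{-L}.\tag{11}$$

Indeed, the probability of a deviation beyond $y'$ is at most $e^{-N\,\mathrm{kl}(y',y)}$ (Hoeffding, 1963), and $\mathrm{kl}(y',y)\ge(\sqrt{y'}-\sqrt y)^2$. In particular, a binomial variable with mean at least $16L$ is at least half its mean, except with probability $2e^{-L}$. We also use $\mathbb E[1/(1+X)]\le1/\mathbb E[X]$ for binomial $X$.

Write $d=d_\pi$. Let $N'_z$ and $N''_z$ count the visits to $z=(t,s,a)$ in $\mathcal O_t$ and in the main episodes, respectively.

**Unbiasedness.** Consider the true environment stopped outside $\mathcal K$. Let $v^{\mathcal K}$ be the value function of $\pi$ in it, and let $J^{\mathcal K}$ be its initial value. Let $\tilde d$ be the occupancy of $\pi$ in the stopped empirical environment. Telescoping gives

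$$\hat J_1-J^{\mathcal K}=\sum_{z\in\mathcal K}\tilde d(z)\,(\hat P_z-P_z)\big[R+v^{\mathcal K}_{t+1}(S')\big],\tag{12}$$

where a law applied to a function denotes its mean. Let $\mathcal F_t$ be generated by:

- the state–action pairs at time $j$ in $\mathcal O_j$, for all $j<T$;
- the outcomes at time $j$ in $\mathcal O_j$, for $j<t$;
- the main episodes up to $(S_t,A_t)$.

The set $\mathcal K$ is $\mathcal F_0$-measurable. At time $t$, the weights $\tilde d(z)$ and the counts are $\mathcal F_t$-measurable. Given $\mathcal F_t$, the outcomes used at time $t$ are independent with laws $P_z$, and each $z\in\mathcal K$ has at least one outcome.

The terms of (12) are therefore centered and orthogonal given $\mathcal K$. Given all other data, $\hat J_2$ has mean $J(\pi)-J^{\mathcal K}$. So $\hat J$ is unbiased. Both $\hat J_1$ and $\hat J_2$ lie in $[0,T]$.

**Variance decomposition.** The probability that a new episode of $\pi$ visits a triple outside $\mathcal K$ has expectation at most

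$$\sum_zd(z)(1-d(z))^m\le D/m.\tag{13}$$

Hence the noise in $\hat J_2$ contributes at most $T^2D/m^2$ to the variance.

Let $\check d$ be the occupancy of $\pi$ when $\hat P_z$ is used on $\mathcal K$ and $P_z$ is used elsewhere. Then $\tilde d\le\check d\le1$. Define

$$\upsilon(z)\doteq\mathbb E\Big[\frac{\mathbf 1\{z\in\mathcal K\}\,\check d(z)^2}{N'_z+N''_z}\Big].$$

Let $\sigma_{\mathcal K}(z)^2$ be the variance of $R+v^{\mathcal K}_{t+1}(S')$ under $P_z$. It depends only on the batches $\mathcal O_j$ with $j>t$, so it is independent of the variable defining $\upsilon(z)$. By (12),

$$\mathbb V(\hat J)\le\sum_z\upsilon(z)\,\mathbb E[\sigma_{\mathcal K}(z)^2]+D^3/m^2.\tag{14}$$

The difference $v-v^{\mathcal K}$ is nonnegative and at most $T$ times the conditional probability of visiting a triple outside $\mathcal K$ from that point on. Minkowski's inequality and (13) therefore give, for $d(z)>0$,

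$$\sqrt{\mathbb E[\sigma_{\mathcal K}(z)^2]}\le\min\Big\{T,\ \sigma(z)+T\sqrt{D/(md(z))}\Big\}.\tag{15}$$

**A bound for all triples.** We show by induction on $t$ that

$$\mathbb E[(\check d(z)-d(z))^2]\le\frac{2t\,d(z)}m,\qquad\upsilon(z)\le\frac{2(t+1)d(z)}m.\tag{16}$$

Let $h_z$ be the true probability that $\pi$ reaches $z$, as a function of the current time and state. As in (12),

$$\check d(z)-d(z)=\sum_{z'\in\mathcal K,\ t'<t}\check d(z')(\hat P_{z'}-P_{z'})[h_z].$$

This has mean zero and second moment $\sum_{z':t'<t}\upsilon(z')\mathbb V_{P_{z'}}(h_z)$. The law of total variance, applied to the indicator of visiting $z$, gives $\sum_{z':t'<t}d(z')\mathbb V_{P_{z'}}(h_z)\le d(z)$. With the induction hypothesis, this proves the first bound in (16).

The count $N'_z$ is binomial with mean $md(z)$ and is independent of $\check d(z)$. Moreover,

$$\mathbb E\big[\mathbf 1\{N'_z\ge1\}/N'_z\big]\le\min\{1,\,2/(md(z))\}.$$

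Multiplying by $\mathbb E[\check d(z)^2]\le d(z)^2+2t\,d(z)/m$ proves the second bound.

**A sharper bound on $\mathcal H$.** The event $N''_z<n_1d_\mu(z)/2$ contributes at most $2e^{-L}$ to $\upsilon(z)$. On its complement, write $\check d=d+(\check d-d)$ and apply Minkowski's inequality. Use $N'_z+N''_z\ge1+N''_z$ for the first part and (16) for the second. This gives

$$\upsilon(z)\le\frac{\big(d(z)+2\sqrt{Td(z)/m}\big)^2}{n_1d_\mu(z)}+2e^{-L}.$$

For $d\ge1/m$, expanding the product shows that

$$\big(d+2\sqrt{Td/m}\big)\big(\sigma+T\sqrt{D/(md)}\big)\le\sqrt d\,\big(\chi+5D^2/\sqrt m\big).$$

Insert these bounds and (15) into (14), using (16) outside $\mathcal H$. ∎

### A.5 Proof of Theorem 3

We have $\alpha\le2n^{-1/3}$, $m^{-1/2}\le\alpha$ and $n/m^2\le\alpha$. If $n_1<n/2$, then $\alpha>1/(6T+14)$, and on-policy Monte Carlo satisfies all the claims. So assume $n_1\ge n/2$, which implies $\alpha\le\frac12$.

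The computation consists of dynamic programs, a binomial tail, the ratios in (2), and the convex program (7). The denominators in (7) are at least $1/n$. All of this takes polynomially many arithmetic operations.

**Step 1: the good event.** Let $\mathcal E$ be the event that the following hold.

- **(E1)** In both screenings and the gradient batch, each average of $Y_\nu$ is within $\lambda/D$ of $x(\nu)$.
- **(E2)** In the batch defining $\hat v$ and $\hat q$, each count with mean at least $16L$ is at least half its mean. Each estimate based on $N\ge1$ returns has error at most $T\sqrt{L/N}$.
- **(E3)** In the next batch, the deviation in (11) does not occur for any $\hat d(z)$ or $\hat f(z)/T^2$, with means taken given $\hat v,\hat q$. Also $|\hat J^c-J^c(\pi)|\le T\sqrt{L/m}$.
- **(E4)** In each exploration stage, $|\sqrt{\hat p}-\sqrt p|\le b_z$ and $|\hat c-c|\le b_z$. Each count $N_z$ with conditional mean at least $16L$ is at least half that mean.
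- **(E5)** If $x(\nu)\ge2\lambda$, then $w=1$ in every stage.

Episodes within a batch are i.i.d. given the past. Apply Hoeffding's inequality, (11) and Lemma 1, conditioning on the counts where needed. The five failure probabilities are at most $12D$, $8D$, $6D$, $6D^2$ and $2D$ times $e^{-L}$. Hence

$$\Pr(\mathcal E^c)\le40D^2e^{-L}=\frac{\delta}{D^2n^2W}\doteq\delta'.$$

Conditionally on the first screening, the same bound holds for all the requirements on other batches. The event $\mathcal E$ is determined before the main episodes.

**Step 2: $\delta$-safety.** Work on $\mathcal E$. If $\epsilon=0$ and the first screening passes, then $\|\hat g-g\|_2\le\lambda\le\zeta\le\|g\|_2$. So $\langle\hat g,g\rangle\ge0$, and $\mu^g$ is safe by (5). In all other cases $\mu^g=\pi$.

Suppose that both screenings pass. Then $x(\nu)\ge\frac34\hat\zeta\ge3\lambda$, so $w=1$ throughout. Every slack is at least $-T$, and $\beta\le\frac14$. The exploration candidates therefore have slack at least $\frac9{16}\hat\zeta-\beta T\ge0$.

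By (E4), $\underline p\le p$ and $\bar c\ge c$. Since $J^c(\mu)=T-\sum_zd_\mu(1-c)$, this and (E3) give

$$\underline d_\mu\le d_\mu,\qquad \underline x(\mu)\le x(\mu)\qquad\text{for all }\mu.\tag{17}$$

So the final candidate is safe too. If a screening fails, all candidates equal $\pi$. Every executed policy is thus a convex combination of safe policies, which proves $\delta$-safety.

The inequalities $x(\nu)\ge0$ and $x(\mu^{(t)})\ge0$ did not use the accuracy of the first screening. Consider the event

$$\mathcal U_t\doteq\{\text{both screenings pass, and }x(\nu)<0\text{ or }x(\mu^{(t)})<0\}.$$

It therefore has probability at most $\delta'$ conditionally on the first screening.

**Step 3: exact safety.** Only the episodes that execute the mixture in line 3 need an argument.

First let $\epsilon=0$. If the first screening fails, that mixture is $\pi$. So condition on an outcome of the first screening that passes. The slack in stage $t$ is

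$$\alpha\,x(\mu^g)+(1-\alpha)\,w\,x(\mu^{(t)}).$$

The gradient batch is independent of the first screening. By (5), the first term has expectation at least $\alpha\zeta^2/D^2$.

Every $\mu\in\Lambda$ has $d_\mu\le Wd_\pi$, so (1) gives $|x(\mu)|\le WD\zeta$. Let $\bar w$ be the mean of $w$ given everything before its test batch. That information determines $\nu$, $\mu^{(t)}$ and $\mathcal U_t$. Since $|x(\nu)|\le\zeta$, Lemma 1 gives $|\bar w|\le m\zeta/D$.

Outside $\mathcal U_t$, either $\mu^{(t)}=\pi$ or both $\bar w$ and $x(\mu^{(t)})$ are nonnegative. On $\mathcal U_t$, their product is at least $-mW\zeta^2$. The expected slack is therefore at least

$$\zeta^2\Big(\frac{\alpha}{D^2}-\delta'mW\Big)=\frac{\alpha\zeta^2}{D^2}\Big(1-\frac\delta n\Big)\ge0.$$

Now let $\epsilon>0$. The slack in stage $t$ is at least $\alpha\zeta-T\mathbf 1\{\mathcal U_t\}$. The statistic $Y_\pi$ is nonnegative with mean $\zeta$. By Markov's inequality, the first screening passes with probability at most $\zeta/(4\lambda)$. The expected slack is thus at least $\zeta(\alpha-T\delta'/(4\lambda))$. This is nonnegative because $\lambda\alpha\ge D^2/n$ and $\delta'\le1/n$.

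**Step 4: unbiasedness.** Condition on everything before the main episodes. Their behavior policy is then fixed, so Lemma 4 shows that $\hat J$ is conditionally unbiased. This completes Part 1.

It also shows that $\mathbb V(\hat J)$ is the mean of the conditional variance. The event $\mathcal E^c$ contributes at most $4T^2n\delta'=O(\alpha)$ to $n\mathbb V(\hat J)$. From now on we work on $\mathcal E$.

**Step 5: accuracy of the on-policy statistics.** Consider a state or triple with visit probability $y$ under $\pi$. By (E2), $y$ times the squared error of its Monte Carlo estimate is at most $16T^2L/m$. This follows from the count bound if $my\ge16L$, and it is immediate otherwise.

Replacing $v,q$ by $\hat v,\hat q$ therefore changes the $L^2$ norm of $\mathbf 1\{z\text{ is visited}\}e_z$ by at most $4T(\sqrt{|\mathcal S|}+1)\sqrt{L/m}$. The original norm is $\chi(z)$. With (E3), we get $|\sqrt{\hat f}-\chi|\le9D\sqrt{L/m}$. Hence

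$$11D^2\sqrt{L/m}\le\hat\chi-\chi\le29D^2\sqrt{L/m}.$$

By (E3), $\hat d/2\le d_\pi\le2\hat d$ on $\mathcal H$, and $d_\pi=O(L/m)$ outside $\mathcal H$. Also $|\sqrt{\hat d}-\sqrt{d_\pi}|\,\chi\le T\sqrt{d_\pi L/m}$. Thus, for some $\eta=O^*(\alpha)$,

$$\sqrt{d_\pi}\Big(\chi+\frac{5D^2}{\sqrt m}\Big)\le\sqrt{\hat d}\,\hat\chi\le\sqrt{d_\pi}\,(\chi+\eta)\quad\text{on }\mathcal H,\tag{18}$$

and

$$\Big|\sum_{z\in\mathcal H}\hat\chi^2-V(\pi)\Big|=O^*(\alpha).\tag{19}$$

**Step 6: Part 2.** The occupancy of the main policy is at least $(1-\alpha)d_{\mu^{(T)}}\ge\alpha d_\pi/2$. On $\mathcal H$ we have $d_\pi\ge64L/m$, so the conditions of Lemma 4 hold. Hence $n$ times the conditional variance is at most $(1+O^*(\alpha))\Sigma+O^*(\alpha)$, where

$$\Sigma\doteq\sum_{z\in\mathcal H}\frac{d_\pi}{d_{\mu^{(T)}}}\Big(\chi+\frac{5D^2}{\sqrt m}\Big)^2.$$

If $\mu^{(T)}=\pi$, then $\Sigma\le V(\pi)+O^*(\alpha)$. Otherwise $\Sigma\le\overline V(\hat\mu)$ by (17) and (18). Set $\overline V(\hat\mu)=\infty$ if no design was computed. The rule for choosing $\mu^{(T)}$ and (19) then show that $n$ times the conditional variance is at most

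$$\min\{V(\pi),\,\overline V(\hat\mu)\}+O^*(\alpha).\tag{20}$$

This proves Part 2.

**Step 7: accuracy of exploration.** Since $V(\pi)\le T^2$ and $\lambda=O^*(\alpha)$, Part 2 implies Part 3 when $\zeta<5\lambda$. So assume $\zeta\ge5\lambda$. Then both screenings pass, and both $\hat\zeta$ and $x(\nu)$ are at least $\zeta/2$.

Put $\omega_z=\max_{\mu\in\Lambda}\underline d_\mu(z)$ and $m'=m\beta/(2D)$. By (6) and (17), $N_z$ has conditional mean at least $m'\omega_z$. Considering separately whether $m'\omega_z\ge16L$, we obtain

$$\omega_zb_z^2\le16L/m'.\tag{21}$$

Define $\xi\doteq8D\sqrt{L/m'}=O^*(\alpha/\sqrt\zeta)$.

Fix $\mu\in\Lambda$. Let $Q_j$ be its measure on trajectories when $\underline p$ is used before time $j$ and $p$ is used from time $j$ onward. By (E4), $0\le\sqrt p-\sqrt{\underline p}\le2b_z$. Hence

$$\big\|\sqrt{Q_j}-\sqrt{Q_{j+1}}\big\|_2^2=\sum_{z:\,t=j}\underline d_\mu(z)\sum_{s'}\big(\sqrt{p}-\sqrt{\underline p}\big)^2\le\frac{64|\mathcal S|^2|\mathcal A|L}{m'}.$$

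The triangle inequality gives $\|\sqrt{Q_0}-\sqrt{Q_t}\|_2\le\xi$. Apply this first to the trajectories through $z$, and then to all trajectories:

$$\sqrt{\underline d_\mu(z)}\ge\sqrt{d_\mu(z)}-\xi,\qquad\sum_{s,a}\underline d_\mu(t,s,a)\ge1-2\xi.\tag{22}$$

Using (E3), (E4), (21) and (22), we also get

$$x(\mu)-\underline x(\mu)\le2D\sqrt{L/m}+2T\xi+2\sum_z\omega_zb_z\le4D\xi.\tag{23}$$

**Step 8: Part 3.** Fix a safe $\mu\in\Lambda$, write $\kappa=\kappa(\mu)$, and let $\theta=8D\xi/\zeta=O^*(\alpha\zeta^{-3/2})$. If $\theta>\frac12$ or $V(\mu)>T^2$, then (20) already gives the required bound. Assume neither holds.

The mixture $\mu'=(1-\theta)\mu+\theta\nu$ has slack at least $\theta\zeta/2=4D\xi$. By (23), it is feasible for (7). Hence $\overline V(\hat\mu)\le\overline V(\mu')+\alpha$.

Fix $z\in\mathcal H$, and let $\ell$ be its denominator in $\overline V(\mu')$. Then $\ell\ge\alpha d_\pi/4$. By (18), the numerator is at most $d_\pi(\chi+\eta)^2$. There are two cases.

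*Case $d_\mu\le4\xi^2$.* Here $\chi^2\le Td_\pi\sigma\le4T\kappa\xi^2$. The term is at most

$$8(\chi^2+\eta^2)/\alpha=O^*(\kappa\alpha/\zeta).$$

*Case $d_\mu>4\xi^2$.* By (22), $\ell\ge(1-\alpha)(1-\theta)(1-\xi/\sqrt{d_\mu})^2d_\mu$. Each of $\alpha$, $\theta$ and $\xi/\sqrt{d_\mu}$ is at most $\frac12$. Expanding the numerator bounds the term by

$$\frac{d_\pi^2\sigma^2}{d_\mu}\Big(1+O\big(\alpha+\theta+\xi/\sqrt{d_\mu}\big)\Big)+O(\eta\kappa)+\frac{4\eta^2}\alpha.$$

Since $V(\mu)\le T^2$, we have $d_\pi^2\sigma^2/d_\mu\le T^2$ and $d_\pi^2\sigma^2/d_\mu^{3/2}\le\kappa T$. The term is therefore at most $d_\pi^2\sigma^2/d_\mu+O^*(\kappa\alpha\zeta^{-3/2})$.

Summing over $\mathcal H$ and using $\zeta\le D$ gives $\overline V(\hat\mu)\le V(\mu)+O^*(\kappa\alpha\zeta^{-3/2})$. Together with (20), this proves Part 3. ∎

### A.6 Proof of Theorem 4

Let $T=1$, and let $\pi$ be uniform on three arms.

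| Arm | Reward | Cost |
|---|---|---|
| 1 | Bernoulli$(1/2)$ | $1$ |
| 2 | $0$ | $0$ |
| 3 | $0$ | Bernoulli$(1/2)$ |

In this environment $M$, we have $J^c(\pi)=\frac12$, $\zeta=\frac16$ and $V(\mu)=1/(36\mu(1))$. The optimal design is $(\frac12,\frac12,0)$, so $V^\star=\frac1{18}$.

Let $\Delta=n^{-1/3}$ and $\delta=1/n$. Since $n\ge1000$, we have $\delta\le\Delta/100$. We claim that $\bar d(1)<\frac12-\frac\Delta{100}$, and we argue by contradiction.

The method is $\delta$-safe in $M$, so $\bar d(1)+\bar d(3)/2\le\frac12+\delta$. If the claim fails, then $\bar d(3)\le\Delta/25$.

Let $M'$ lower the mean cost of arm 3 to $\frac12-\Delta$. By the chain rule, the KL divergence between the two laws of the interaction is

$$n\,\bar d(3)\,\mathrm{kl}\big(\tfrac12,\tfrac12-\Delta\big)\le n\cdot\frac\Delta{25}\cdot4\Delta^2=\frac4{25}.$$

In $M'$ the budget is $\frac12-\frac\Delta3$. So the event $F=\{\mu_k(1)\le\frac12-\frac\Delta3\text{ for all }k\}$ has probability at least $1-\delta$ in $M'$. By Pinsker's inequality, it has probability at least $\frac12$ in $M$.

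In $M$, we also have $\mu_k(1)\le\frac12$ for all $k$, except with probability $\delta$. Hence

$$\bar d(1)\le\frac12+\delta-\frac\Delta6<\frac12-\frac\Delta{100},$$

a contradiction. The claim holds, and Lemma 2 gives

$$n\mathbb V(\hat J)\ge\frac1{36\,\bar d(1)}\ge\frac1{18}\Big(1+\frac\Delta{50}\Big)=V^\star+\frac{n^{-1/3}}{900}.\qquad∎$$
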